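\documentclass[twocolumn,amsmath,amssymb,aps,pra]{revtex4-1}

\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of the Runtime Bound for Quantum Expectation-Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Miyahara, Aihara, and Lechner bounded the quantum runtime of one iteration of a robust, hard-assignment expectation-maximization (EM) algorithm for Gaussian mixture models.
We give a short proof of their bound, with their additive error guarantees, in their setting of balanced clusters, normalized data, and oracle access to the data and the current parameters.
Means and covariances are read off a uniform sample, and the only quantum subroutine is scalar amplitude estimation.
Neither quantum linear algebra nor tomography is needed, and the resulting runtime contains no condition number.
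\end{abstract}

\maketitle

\section{Introduction}

Clustering is one of the most studied tasks in quantum machine learning.
The $q$-means algorithm of Kerenidis, Landman, Luongo, and Prakash~\cite{KLLP} approximates one $k$-means iteration in a time polylogarithmic in the number of data points, given quantum access to the data and clusters of comparable size.
Miyahara, Aihara, and Lechner~\cite{MAL} extended it to the Gaussian mixture model (GMM), whose clusters also carry weights and covariances.
Their main result is a runtime bound for one iteration of the $\delta$-EM algorithm, a noise-tolerant, hard-assignment form of the expectation-maximization (EM) algorithm~\cite{DLR}.

The derivation in Ref.~\cite{MAL} has many layers.
It computes labels coherently, erases the distances, prepares a superposition over each cluster, multiplies that state by data matrices, and recovers the results by norm estimation and tomography.
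These steps rest on quantum linear algebra.
They also need deterministic labels, although the estimated distances are random.

In this paper, we obtain the same bound by a more direct route, under the oracle, normalization, and balance assumptions stated in Sec.~\ref{sec-overview}.
We draw data points uniformly, label them, and output the sample mean and sample covariance of each cluster.
Amplitude estimation~\cite{BHMT} supplies the labels and the weights.
Beyond it, the proof uses two textbook tail bounds and the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution.

Section~\ref{sec-classical} fixes the classical notation, and Sec.~\ref{sec-algorithm} describes the algorithm.
In Sec.~\ref{sec-analysis}, we state and prove the theorem.
Section~\ref{sec-discussions} comments on its formulation and on a classical variant, and Sec.~\ref{sec-conclusion} gives a summary.

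The closest earlier works concern $k$-means.
Cornelissen, Doriguello, Luongo, and Tang~\cite{CDLT} removed quantum linear algebra from $q$-means by using multivariate quantum mean estimation, and gave classical analogues based on importance sampling.
Chen \textit{et al.}~\cite{Chen} showed that uniform mini-batches~\cite{Sculley} suffice, and our sampling step is taken from their work.
That step alone does not give the bound of Ref.~\cite{MAL}.
With $K$ clusters in dimension $d$, evaluating an exact GMM label directly costs $Kd^2$, which is too much, and even with approximate labels, sampling is too slow for the weights.
We therefore estimate the weights separately, and we deal with the randomness of approximate labels by the rounding argument of Beck and Fiala~\cite{BF}.
A quantum EM algorithm with soft assignments, again based on linear algebra and tomography, is due to Kerenidis, Luongo, and Prakash~\cite{KLP}.

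\section{Classical preliminaries} \label{sec-classical}

We first write the M step in terms of moments, and then specify what an iteration of the $\delta$-EM algorithm may output.

\subsection{EM algorithm}

Let $y_1,\dots,y_N\in\mathbb{R}^d$ be the data, and put
\begin{align}
\eta\coloneqq\max_i\|y_i\|^2,\qquad u_i\coloneqq y_i/\sqrt{\eta}.
\end{align}
Here $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.
For $j=0,1,2$, the power $u_i^{\otimes j}$ is $1$, $u_i$, and $u_iu_i^\intercal$, respectively.
It has $d^j$ coordinates and norm at most $1$.

An \textit{assignment} is a nonnegative $N\times K$ matrix $r=(r^{i,k})$ whose rows sum to $1$.
It is a \textit{partition} if every entry is $0$ or $1$.
Define
\begin{align}
S_j^k(r)\coloneqq\sum_i r^{i,k}u_i^{\otimes j},\qquad
M_j^k(r)\coloneqq\frac{S_j^k(r)}{S_0^k(r)},
\end{align}
so that $\|M_j^k(r)\|\le1$.
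The E step produces an assignment $r$, and the M step returns the weights, means, and covariances
\begin{align}
\pi^k(r)&=S_0^k(r)/N,\\
\mu^k(r)&=\sqrt{\eta}\,M_1^k(r), \label{eq-mean}\\
\Sigma^k(r)&=\eta\big[M_2^k(r)-M_1^k(r)M_1^k(r)^\intercal\big]. \label{eq-cov}
\end{align}

\subsection{$\delta$-EM algorithm}

Let $\{\pi_t^k,\mu_t^k,\Sigma_t^k\}_{k=1}^K$ be the current parameters.
The square GMM distance is
\begin{align}
d_\mathrm{G}^k(y)\coloneqq\|G^k(y-\mu_t^k)\|^2+b^k,
\end{align}
where $G^k=(\Sigma_t^k)^{-1/2}$ and $b^k=\ln|\Sigma_t^k|-2\ln(K\pi_t^k)$.
The exponent is printed as $+1/2$ in Ref.~\cite{MAL}.
Our proof holds for arbitrary $G^k$ and $b^k$, so it covers both conventions.

A label $k$ is \textit{admissible} for $y_i$ if
\begin{align}
d_\mathrm{G}^k(y_i)\le\min_{k'}d_\mathrm{G}^{k'}(y_i)+\delta,
\end{align}
and an assignment is admissible if it is supported on admissible labels.
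An iteration of the $\delta$-EM algorithm picks an admissible partition and performs the M step up to a small error.
As in Ref.~\cite{KLLP}, an output is consistent with the robust algorithm if it has this form for some admissible partition.

\section{Quantum algorithm for the $\delta$-EM iteration} \label{sec-algorithm}

This section lists the assumptions and the three steps of the algorithm.
Estimates carry a tilde.

\subsection{Overview and assumptions} \label{sec-overview}

We use the following precise form of the setting of Ref.~\cite{MAL}.

\textit{(A1) Data.}
A coordinate of a data point can be read in time $\tilde O(1)$, and $\eta\ge1$.

\textit{(A2) Oracles.}
The numbers $b^k$ are known.
For each of $v=y_i$ and $v=\mu_t^k$, we have a unitary
\begin{align}
\ket{i,k}\ket{0}\mapsto\ket{i,k}\Big(\ket{0}\frac{G^kv}{\sqrt{\eta}}+\ket{1}\ket{\mathrm{gar}}\Big), \label{eq-oracle}
\end{align}
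where $G^kv$ is a vector of amplitudes and $\ket{\mathrm{gar}}$ is an unnormalized garbage state.
These unitaries, their inverses, and their controlled versions take time $\tilde O(1)$.

\textit{(A3) Balance.}
For a known constant $c>0$, each cluster of each admissible partition has at least $cN/K$ points.

The normalization in (A1) comes from $q$-means~\cite{KLLP}, on which Ref.~\cite{MAL} builds.
Assumption (A2) expresses Eqs.~(10) and (11) of Ref.~\cite{MAL}, which prepare $G^kv/\|v\|$ for vectors of known norm.
Rotating a flag qubit to amplitude $\|v\|/\sqrt\eta$ then gives Eq.~\eqref{eq-oracle}; note that a mean of data points has norm at most $\sqrt\eta$.
As in that work, the cost of providing the oracles and the $b^k$ is not counted (see also Sec.~\ref{sec-discussions}).
Finally, Ref.~\cite{MAL} assumes clusters of size $\Omega(N/K)$, and its labeling rule, Eq.~(33), keeps only points with a single admissible label.
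This implies (A3).

Let $\epsilon_1$, $\epsilon_\pi$, $\epsilon_\mu$, and $\epsilon_\Sigma$ be the precisions for distances, weights, means, and covariances.
The last three are called $\epsilon_4^\pi$, $\epsilon_4^\mu$, and $\epsilon_4^\Sigma$ in Ref.~\cite{MAL}.
For a failure probability $\Delta$, we set
\begin{align}
\Lambda&\coloneqq\ln\frac{8K}{\Delta},\qquad
m(\epsilon)\coloneqq\Big\lceil\frac{648K\Lambda}{c\,\epsilon^2}\Big\rceil,\\
N_0&\coloneqq\frac{18}{\epsilon_\pi}+\frac{72K}{c}\Big(\frac{d}{\epsilon_\mu}+\frac{d^2}{\epsilon_\Sigma}\Big), \label{eq-N0}\\
\xi&\coloneqq\frac{e^{-\Lambda}}{N_0+m(\epsilon_\mu)+m(\epsilon_\Sigma)}.
\end{align}

\subsection{Step I: Labeling one point}

This step is a subroutine, which we call the \textit{labeler}.
It uses the standard interference test for distances~\cite{WKS,KLLP,MAL}.

Given $i$ and $k$, prepare a control qubit in $(\ket0+\ket1)/\sqrt2$.
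Apply Eq.~\eqref{eq-oracle} with $v=y_i$ on the first branch and $v=\mu_t^k$ on the second, and then apply a Hadamard gate to the control.
The component with control $1$ and flag $0$ is $G^k(y_i-\mu_t^k)/(2\sqrt\eta)$.
Its probability $p_{i,k}$ therefore satisfies
\begin{align}
d_\mathrm{G}^k(y_i)=4\eta\,p_{i,k}+b^k. \label{eq-p}
\end{align}
For each $k$, estimate $p_{i,k}$ to within $\epsilon_1/(4\eta)$, with failure probability $\xi/K$, by amplitude estimation (Appendix~\ref{app-tools}).
Return a label that minimizes $4\eta\,\tilde p_{i,k}+b^k$.

\subsection{Step II: Means and covariances}

Draw a batch of $m(\epsilon_\mu)$ independent uniform indices, and run the labeler afresh on each.
Output as $\tilde\mu^k$ the mean of the sampled points that received label $k$.

Repeat this with a second batch of size $m(\epsilon_\Sigma)$.
Output as $\tilde\Sigma^k$ the covariance matrix of the empirical distribution of its points with label $k$.
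In either batch, output zero for a label that does not occur.

\subsection{Step III: Weights}

Consider the circuit that runs the labeler, with measurements deferred, on $N^{-1/2}\sum_i\ket{i}$.
For each $k$, use amplitude estimation to find the probability that this circuit returns $k$, to within $\epsilon_\pi/3$ and with failure probability $e^{-\Lambda}$.
Output the result as $\tilde\pi^k$.

For a small data set, $N<N_0$, we take a shortcut.
We label every point once and store the labels.
Step II then uses the stored labels, and step III simply counts them.

\section{Analysis of errors and runtime} \label{sec-analysis}

We state the theorem, and then prove its error bounds and its runtime in turn.

\subsection{Main result}

Let $V_1$ and $V_2$ be the data matrices formed from the vectors $y_i$ and $y_i\otimes y_i$.
Let $\kappa(\cdot)$ be the condition number and $\mu(\cdot)$ the matrix parameter recalled in Appendix~\ref{app-mu}.
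We use only that both are at least $1$.
The quantities $\eta^\mu$ and $\eta^\Sigma$ of Ref.~\cite{MAL} equal $\eta$ and $\eta^2$, so its runtime bound, Eq.~(34) there, reads
\begin{align}
\tilde O\bigg(&\frac{K^2}{\epsilon_1\epsilon_\pi^2}
+Kd\frac{\kappa(V_1)}{\epsilon_\mu^2}\Big(\mu(V_1)+\frac{K\eta}{\epsilon_1}\Big)\nonumber\\
&+\frac{K^2\eta\,\kappa(V_1)\mu(V_1)}{\epsilon_1\epsilon_3^\mu}\nonumber\\
&+Kd^2\frac{\kappa(V_2)}{\epsilon_\Sigma^2}\Big(\mu(V_2)+\frac{K\eta^2}{\epsilon_1}\Big)\nonumber\\
&+\frac{K^2\eta^2\kappa(V_2)\mu(V_2)}{\epsilon_1\epsilon_3^\Sigma}\bigg). \label{eq-MAL}
\end{align}
Here $\epsilon_3^\mu,\epsilon_3^\Sigma>0$ are the precisions of its norm estimates.

\begin{theorem} \label{thm-main}
Assume (A1)--(A3).
Let $0<\epsilon_1\le\min(\delta/2,\eta)$ and $\epsilon_\pi,\epsilon_\mu,\epsilon_\Sigma,\Delta\in(0,1]$.
With probability at least $1-\Delta$, there is an admissible partition $x$ such that the output of the algorithm satisfies, for all $k$,
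\begin{align}
|\tilde\pi^k-\pi^k(x)|&\le\epsilon_\pi, \label{eq-err-pi}\\
\|\tilde\mu^k-\mu^k(x)\|&\le\sqrt\eta\,\epsilon_\mu, \label{eq-err-mu}\\
\|\tilde\Sigma^k-\Sigma^k(x)\|&\le\eta\,\epsilon_\Sigma. \label{eq-err-Sigma}
\end{align}
The runtime is
\begin{align}
\tilde O\bigg(\frac{K^2\eta}{\epsilon_1}\Big(\frac1{\epsilon_\pi}+\frac{d}{\epsilon_\mu^2}+\frac{d^2}{\epsilon_\Sigma^2}\Big)\bigg), \label{eq-runtime}
\end{align}
and in particular it is bounded by Eq.~\eqref{eq-MAL}.
\end{theorem}

These error bounds imply Eqs.~(36)--(38) of Ref.~\cite{MAL}, which allow $\epsilon_\mu+\epsilon_3^\mu$ and $\epsilon_\Sigma+\epsilon_3^\Sigma$ in place of $\epsilon_\mu$ and $\epsilon_\Sigma$.
No relation among $\epsilon_\pi$, $\epsilon_\mu$, $\epsilon_\Sigma$, and $N$ is required, and no point is discarded.
The condition $\epsilon_1\le\eta$ says that $\eta/\epsilon_1$, the number of oracle calls charged per distance, is at least one.

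\subsection{Error analysis}

The first lemma compares a batch with the assignment from which it is drawn.

\begin{lemma} \label{lem-sample}
Let $0<\epsilon\le1$, and let $r$ be an assignment with $S_0^k(r)\ge cN/K$ for all $k$.
Draw $m(\epsilon)$ independent pairs $(i,k)$ with probabilities $r^{i,k}/N$.
Let $\tilde M_j^k$ be the average of $u_i^{\otimes j}$ over the pairs with label $k$.
With probability at least $1-3Ke^{-\Lambda}$,
\begin{align}
\|\tilde M_j^k-M_j^k(r)\|\le\epsilon/6
\end{align}
for all $k$ and $j=1,2$.
\end{lemma}

\begin{proof}
Fix $k$.
The number $n$ of pairs with label $k$ is binomial with mean at least $648\Lambda/\epsilon^2$.
By Chernoff's bound, $n\ge324\Lambda/\epsilon^2$ except with probability $e^{-\Lambda}$.

Condition on a sequence of labels for which this holds.
Then $\tilde M_j^k$ is an average of $n$ independent vectors in the unit ball, each with mean $M_j^k(r)$.
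Variances add, so $Z\coloneqq\|\tilde M_j^k-M_j^k(r)\|$ has $\mathbb{E}Z^2\le1/n$.
Changing one vector changes $Z$ by at most $2/n$.
By McDiarmid's inequality, except with probability $e^{-\Lambda}$,
\begin{align}
Z\le\frac{1+\sqrt{2\Lambda}}{\sqrt n}\le3\sqrt{\frac{\Lambda}{n}}\le\frac\epsilon6.
\end{align}
There are three exceptional events for each $k$.
\end{proof}

The second lemma replaces an assignment by a partition.
It is an instance of the Beck--Fiala method~\cite{BF}, in the multicolor form of Ref.~\cite{DS}.
The algorithm never carries out this rounding.

\begin{lemma} \label{lem-round}
For every assignment $r$, there is a partition $x$ that vanishes wherever $r$ does and satisfies
\begin{align}
\|S_j^k(x)-S_j^k(r)\|\le6d^j
\end{align}
for all $k$ and $j=0,1,2$.
\end{lemma}

\begin{proof}
Start from $x=r$.
Let $f_k$ count the fractional entries in column $k$, and suppose that $F\coloneqq\sum_kf_k>0$.
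We seek a perturbation of these $F$ entries that preserves all row sums, and also preserves $S_j^k(x)$ whenever $f_k>6d^j$.

A row with a fractional entry has at least two, so the rows impose at most $F/2$ equations.
Each preserved $S_j^k$ imposes $d^j<f_k/6$ equations, so the columns impose fewer than $F/2$ in total.
Hence a nonzero perturbation exists.
Follow it until some fractional entry first reaches $0$ or $1$, and repeat until $F=0$.

Integer entries are never changed.
The sum $S_j^k(x)$ is constant until $f_k\le6d^j$.
After that, at most $6d^j$ of its coefficients change, each by less than $1$ overall.
\end{proof}

\begin{proof}[Proof of the error bounds in Theorem~\ref{thm-main}]
By Eq.~\eqref{eq-p}, a run of the labeler finds all $K$ distances to within $\epsilon_1\le\delta/2$, and hence returns an admissible label, except with probability $\xi$.

Suppose first that $N\ge N_0$.
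For the analysis, correct every inadmissible output of the labeler to a nearest cluster.
This alters step II with probability at most $[m(\epsilon_\mu)+m(\epsilon_\Sigma)]\xi\le e^{-\Lambda}$.
Let $r^{i,k}$ be the probability that the corrected label of $y_i$ is $k$.
Then $r$ is an average of admissible partitions, so (A3) gives $S_0^k(r)\ge cN/K$, and Lemma~\ref{lem-sample} applies to both corrected batches.
Thus, except with probability $(1+6K+K)e^{-\Lambda}\le\Delta$, no label in step II is corrected, both batches are accurate, and all estimates in step III succeed.

Let $x$ be the partition obtained from $r$ by Lemma~\ref{lem-round}; it is admissible.
The probability estimated in step III is within $\xi$ of $\pi^k(r)$, so
\begin{align}
|\tilde\pi^k-\pi^k(x)|\le\frac{\epsilon_\pi}3+\xi+\frac6N\le\epsilon_\pi.
\end{align}
For $j=1,2$, we have the identity
\begin{align}
&S_0^k(r)\big[M_j^k(x)-M_j^k(r)\big]\nonumber\\
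&\quad=S_j^k(x)-S_j^k(r)+M_j^k(x)\big[S_0^k(r)-S_0^k(x)\big].
\end{align}
It gives $\|M_j^k(x)-M_j^k(r)\|\le12Kd^j/(cN)$.
By Eq.~\eqref{eq-N0}, this is at most $\epsilon_\mu/6$ for $j=1$, and at most $\epsilon_\Sigma/6$ for $j=1,2$.

The first batch therefore estimates $M_1^k(x)$ to within $\epsilon_\mu/3$, and Eq.~\eqref{eq-mean} yields Eq.~\eqref{eq-err-mu}.
The second batch estimates both $M_1^k(x)$ and $M_2^k(x)$ to within $\epsilon_\Sigma/3$.
Since $\|vv^\intercal-ww^\intercal\|\le2\|v-w\|$ on the unit ball, Eq.~\eqref{eq-cov} yields Eq.~\eqref{eq-err-Sigma}.

If $N<N_0$, the stored labels form an admissible partition $x$ except with probability $N_0\xi\le e^{-\Lambda}$.
The weights are then exact, and the other two bounds follow as above from Lemma~\ref{lem-sample} with $r=x$.
\end{proof}

\subsection{Runtime}

\begin{proof}[Proof of the runtime in Theorem~\ref{thm-main}]
One run of the labeler takes time $\tilde O(K\eta/\epsilon_1)$.
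Step II uses $m(\epsilon_\mu)+m(\epsilon_\Sigma)$ runs, step III uses $\tilde O(K/\epsilon_\pi)$ runs and inverse runs, and the shortcut uses fewer than $N_0$.
Reading and averaging the samples takes time $\tilde O(d\,m(\epsilon_\mu)+d^2m(\epsilon_\Sigma))$.
Each of these four quantities is
\begin{align}
\tilde O\bigg(K\Big(\frac1{\epsilon_\pi}+\frac d{\epsilon_\mu^2}+\frac{d^2}{\epsilon_\Sigma^2}\Big)\bigg).
\end{align}
Since $K\eta/\epsilon_1\ge1$, Eq.~\eqref{eq-runtime} follows.

As $\kappa\ge1$ and $\eta\ge1$, the second and third terms of Eq.~\eqref{eq-runtime} are at most the second and fourth terms of Eq.~\eqref{eq-MAL}, respectively.
The remaining term satisfies
\begin{align}
\frac{K^2\eta}{\epsilon_1\epsilon_\pi}\le\frac{K^2}{\epsilon_1\epsilon_\pi^2}+\frac{K^2\eta^2}{\epsilon_1},
\end{align}
which is covered by the first and fourth terms of Eq.~\eqref{eq-MAL}.
\end{proof}

\section{Discussions} \label{sec-discussions}

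We add three remarks, none of which is needed for the proof.

First, the errors in Theorem~\ref{thm-main} are additive, as are the final error bounds of Ref.~\cite{MAL}.
The tomography step of that work asks, along the way, for accurate normalized vectors $\mu^k/\|\mu^k\|$.
This cannot be guaranteed in general in the time of Eq.~\eqref{eq-MAL}.
Take $K=d=1$, $N$ odd, $y_i=\pm1$, and $G^1=\mu_t^1=1$.
All data-dependent parameters in Eq.~\eqref{eq-MAL} then equal $1$, but the normalized new mean is the majority of the signs, which requires $\Omega(N)$ quantum queries~\cite{BBCMW}.

Second, the conventions on $\eta$ and $b^k$ cost nothing once the iteration is under way.
Every covariance obtained from a sample in step II is the covariance of a distribution on the data points.
If $\Sigma_t^k$ is an invertible matrix of this kind and $G^k=(\Sigma_t^k)^{-1/2}$, then (A2) forces
\begin{align}
d=\mathrm{tr}(G^k\Sigma_t^kG^k)\le\max_i\|G^ky_i\|^2\le\eta.
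\end{align}
Thus $\eta\ge1$ is automatic, and the $O(Kd^3)$ operations needed to compute the determinants in $b^k$ fit within the fourth term of Eq.~\eqref{eq-MAL}.

Third, a polylogarithmic dependence on $N$ does not require a quantum computer.
Assume only (A1) and (A3), with invertible current covariances.
Invert them classically, give each sampled point its exact label in time $\tilde O(Kd^2)$, and estimate the weights by label frequencies.
Lemma~\ref{lem-sample}, together with McDiarmid's inequality for the frequencies, gives Eqs.~\eqref{eq-err-pi}--\eqref{eq-err-Sigma} for the nearest-cluster partition in classical time
\begin{align}
\tilde O\bigg(Kd^3+Kd^2\Big(\frac1{\epsilon_\pi^2}+\frac K{\epsilon_\mu^2}+\frac K{\epsilon_\Sigma^2}\Big)\bigg).
\end{align}
This parallels the results for $k$-means~\cite{CDLT,Chen}.
The possibility of dequantizing quantum EM was anticipated in Ref.~\cite{KLP}.

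\section{Conclusion} \label{sec-conclusion}

Under (A1)--(A3), uniform sampling and amplitude estimation suffice to perform one $\delta$-EM iteration within the runtime of Ref.~\cite{MAL}.
The simplification comes from never encoding a new mean or covariance in a quantum state, so that the labeler may be random and may leave garbage behind.
Like the original result, the theorem concerns a single iteration and makes no claim about convergence.

\appendix

\section{Big $O$ notation}

The symbol $\tilde O(\cdot)$ hides the constant $c$ and factors polylogarithmic in $N$, $d$, $K$, $\eta$, $1/\Delta$, and the inverse precisions.
Elementary gates and arithmetic operations are treated as exact and cost $\tilde O(1)$ each.

\section{Standard tools} \label{app-tools}

\subsection{Amplitude estimation}

Let a unitary $U$ prepare a state in which a specified measurement outcome has probability $p$.
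By Theorem~12 of Ref.~\cite{BHMT}, $O(P)$ uses of $U$, $U^\dagger$, and elementary reflections produce $\tilde p$ such that
\begin{align}
|\tilde p-p|\le\frac{2\pi\sqrt{p(1-p)}}P+\frac{\pi^2}{P^2}
\end{align}
with probability at least $8/\pi^2$.
The other registers may hold arbitrary garbage.
For $0<\epsilon\le1$ and $0<\zeta\le1/2$, the median of independent repetitions thus has error at most $\epsilon$, except with probability $\zeta$, after $O(\epsilon^{-1}\ln\zeta^{-1})$ uses.

\subsection{Tail bounds}

Chernoff's bound~\cite{MU} states that a binomial variable $B$ satisfies $\Pr[B\le\mathbb{E}B/2]\le e^{-\mathbb{E}B/8}$.

McDiarmid's inequality~\cite{McD} concerns a function $Z$ of $n$ independent variables that changes by at most $a$ when any one of them is changed.
It states that $\Pr[Z\ge\mathbb{E}Z+s]\le e^{-2s^2/(na^2)}$ for $s>0$.

\section{The matrix parameter} \label{app-mu}

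For a matrix $V$ scaled to operator norm $1$, let $s_q(V)\coloneqq\max_i\sum_j|V_{ij}|^q$.
The parameter $\mu(V)$ is the minimum of $\|V\|$ and the numbers $\sqrt{s_{2p}(V)s_{2-2p}(V^\intercal)}$ for $p\in[0,1]$; see, e.g., Ref.~\cite{KLP}.
The Frobenius norm dominates the operator norm.
For unit vectors $v$ and $w$, the Cauchy--Schwarz inequality gives
\begin{align}
|v^\intercal Vw|^2&\le\Big(\sum_{i,j}|V_{ij}|^{2p}v_i^2\Big)\Big(\sum_{i,j}|V_{ij}|^{2-2p}w_j^2\Big)\nonumber\\
&\le s_{2p}(V)\,s_{2-2p}(V^\intercal).
\end{align}
Hence $\mu(V)\ge1$.
The comparison in Sec.~\ref{sec-analysis} in fact needs only $\mu(V)\ge0$, so it does not depend on the convention chosen for this parameter.

\end{document}
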